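# A Characterization of Consistent Margin-Based Ordinal Regression with Shared Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin-based ordinal regression learns one score function and a vector of thresholds shared by all inputs. Existing consistency theorems either restrict the data distribution or let the thresholds vary with the input. We give a necessary and sufficient condition for consistency without either concession. It applies to every V-shaped loss that penalizes all errors, and to every margin function that is convex, or monotone with negative derivative on the positive half-line. The condition compares an explicit index of the loss with an explicit index of the margin function. When it holds we prove excess risk bounds. With three or more labels it fails for every convex margin function, whatever the loss. On the other hand, truncating the hinge, logistic or exponential function at a suitable level gives consistency for all these losses and all distributions, with a linear excess risk bound.

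## 1 Introduction

Ratings, grades and stages of a disease are labels with a natural order, and ordinal regression is the task of predicting them. Let $(X,Y)$ have distribution $P$ on $\mathcal X\times\{1,\dots,k\}$, where $k\ge3$. Given a loss $\ell$, a classifier $h$ has risk $\mathcal R_\ell(h)=\mathbb E\,\ell(Y,h(X))$. The least possible risk is the Bayes risk $\mathcal R_\ell^*$.

Write $\Delta\ell(y,i)=\ell(y,i+1)-\ell(y,i)$. Throughout, the loss is *V-shaped*, by which we mean
$$\ell(y,y)=0<\ell(y,r)\ \ (r\ne y),\qquad \Delta\ell(y,i)\le0\ \ (i<y),\qquad \Delta\ell(y,i)\ge0\ \ (i\ge y).$$
The zero-one, absolute and squared errors are examples.

A threshold-based classifier compares a score $f(x)$ with thresholds $\theta_1\le\dots\le\theta_{k-1}$. Margin-based methods fit both by minimizing a surrogate built from $\ell$ and a margin function $\phi$. We ask when this attains the Bayes risk for every $P$. Since the thresholds couple all inputs, the question cannot be settled by minimizing separately at each $x$.

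The answer involves two numbers. The first, $\kappa(\ell)$, measures how fast the increments of the loss grow. The second, $\rho(\phi)$, is the value of the odds beyond which $\phi$ is optimized by an infinite margin. Our main result, Theorem 4, states that the surrogate is consistent if and only if
$$\rho(\phi)\le\kappa(\ell),\qquad\text{or}\qquad \rho(\phi)=1\ \text{ and }\ 2\phi(0)>\phi(-\infty)+\phi(+\infty).\tag{1}$$

Section 2 defines the models and the two indices. Section 3 proves the excess risk bounds, then the negative results, and combines them into the characterization. Section 4 applies it to common losses. Three longer proofs are in the appendix.

### 1.1 Related work

The closest work is that of Pedregosa, Bach and Gramfort [1]. Their Theorem 6 gives consistency for convex $\phi$ with $\phi'(0)<0$ when $k-1$ ordered functions of $x$ are learned. For a single score with shared thresholds, their Corollary 4 covers four choices of $\phi$. It assumes that the differences between the pointwise optimal margins do not depend on $x$. The journal version [2] adds excess risk bounds in the first setting, and still constrains $P$ in the second.

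Yamasaki and Tanaka [3] observe that most threshold methods lack a consistency guarantee. They prove Bayes optimality of the logistic and exponential all-threshold methods under a cumulative logit model, with thresholds refitted for the target loss. We know of no earlier characterization of the margin-based surrogates that are consistent with shared thresholds for all distributions.

Outside this family, some ordinal losses have consistent convex surrogates with one score and a fixed prediction rule [2, 4, 5]. Those surrogates do not learn thresholds.

We use several known ideas. The decomposition into weighted binary problems is due to Li and Lin [6]. The transform $\Psi$ in Theorem 1 is that of Bartlett, Jordan and McAuliffe [7], which was applied threshold by threshold in [2]. Comparing surrogate derivatives with the boundaries of Bayes regions is standard in property elicitation, see [5]. Wu and Liu [8] used truncation to obtain Fisher consistency in multiclass classification. The sum $\phi(t)+\phi(-t)$ and shifted sigmoids play a related role in adversarial classification [9, 10].

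**Notation.** We write $[k]=\{1,\dots,k\}$ and $n=k-1$. A probability vector $\eta$ on $[k]$ is *positive* if all its entries are positive, and $\eta(x)$ is the law of $Y$ given $X=x$. For a scalar $a$, the vector $a-\boldsymbol\theta$ has entries $a-\theta_i$. We take $\mathcal X=\mathbb R^d$, although the positive results hold on any measurable space.

## 2 Ordinal regression models

A *threshold-based decision function* is a pair $(f,\boldsymbol\theta)$ with $f:\mathcal X\to\mathbb R$ measurable and $\boldsymbol\theta\in\mathbb R^n$ non-decreasing. Its margin vector $\boldsymbol\alpha=f(x)-\boldsymbol\theta$ is *ordered*, meaning non-increasing. The prediction is
$$\operatorname{pred}(\boldsymbol\alpha)=1+\#\{i:\alpha_i\ge0\}.$$
Let $w(y,i)=|\Delta\ell(y,i)|$, so that $w(i,i)>0$ and $w(i+1,i)>0$. Up to sign conventions, the margin-based surrogate of [1] is
$$\psi(y,\boldsymbol\alpha)=\sum_{i<y}w(y,i)\,\phi(\alpha_i)+\sum_{i\ge y}w(y,i)\,\phi(-\alpha_i).$$
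It is the all-threshold surrogate for the absolute error and the immediate-threshold surrogate for the zero-one loss.

A *margin function* is a continuous $\phi:\mathbb R\to[0,\infty)$ that is differentiable at $0$ with $\phi'(0)<0$. We call it *monotone* if it is non-increasing. We call it *strict* if it is monotone and has a negative derivative at every $t\ge0$. A strict function may be constant for large negative $t$.

Adding a constant to $\phi$, or multiplying it by a positive constant, does not affect consistency. In Section 3 and the appendix we therefore normalize monotone functions by $\phi(+\infty)=0$ and, if they are bounded, by $\phi(-\infty)=1$.

**The index of the loss.** Define $\kappa=\kappa(\ell)\ge0$ by
$$\kappa^2=\min_{y<j<z}\ \frac{w(y,j)\,w(z,j-1)}{w(y,j-1)\,w(z,j)},\tag{2}$$
where the minimum is over triples of labels with nonzero denominator. The triples $(j-1,j,j+1)$ qualify, so $\kappa$ is finite.

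**The index of the margin function.** For bounded monotone $\phi$, define
$$\rho=\rho(\phi)=\inf\big\{r>0:\ \phi(-\infty)-\phi(-t)\le r\,(\phi(t)-\phi(+\infty))\ \text{ for all }t\big\},$$
with $\inf\emptyset=\infty$. For unbounded $\phi$, set $\rho=\infty$. Letting $t\to-\infty$ shows that $\rho\ge1$. After normalization, $\rho=1$ means that $\phi(t)+\phi(-t)\ge1$ for all $t$, which forces $\phi(0)\ge1/2$.

## 3 Consistency of margin-based surrogates

Let $\mathcal R_\psi(f,\boldsymbol\theta)=\mathbb E\,\psi(Y,f(X)-\boldsymbol\theta)$, and let $\mathcal R_\psi^*$ be its infimum *over threshold-based decision functions*. The two excess risks are
$$\mathcal E_\psi=\mathcal R_\psi(f,\boldsymbol\theta)-\mathcal R^*_\psi,\qquad \mathcal E_\ell=\mathcal R_\ell(\operatorname{pred}(f-\boldsymbol\theta))-\mathcal R_\ell^*.$$

**Definition (Consistency).** The surrogate $\psi$ is *consistent* if, for every $P$ and every sequence of threshold-based decision functions, $\mathcal E_\psi\to0$ implies $\mathcal E_\ell\to0$.

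This implies Fisher consistency as defined in [1], which only concerns exact minimizers. We use sequences because the infimum is often not attained, and the condition on exact minimizers is then empty.

### 3.1 Bayes predictor

For a probability vector $\eta$ and $i\in[n]$, set, as in [1],
$$u_i=\sum_{y\le i}\eta_y\,w(y,i),\qquad v_i=\sum_{y>i}\eta_y\,w(y,i).$$
The conditional risk of the label $r$ satisfies
$$L(r)=\sum_y\eta_y\,\ell(y,r)=\sum_{i<r}u_i+\sum_{i\ge r}v_i,\qquad L(i+1)-L(i)=u_i-v_i.\tag{3}$$
A *Bayes label* attains $L^*=\min_rL(r)$. If $\eta$ is positive, then so are $u_i$ and $v_i$, and we call $\omega_i=v_i/u_i$ the *odds* at threshold $i$.

**Lemma 1.**

*(a) If $\eta$ is positive, then $\omega_{j-1}\ge\kappa^2\omega_j$ for $2\le j\le n$.*

*(b) If $\kappa\ge1$, then $L^*=\sum_i\min(u_i,v_i)$ for every $\eta$.*

*(c) If $\kappa<1$, there are a positive $\eta$ and labels $r<j<s$ such that $r$ and $s$ are Bayes labels and $j$ is not.*

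*Proof.* (a) Summing over $y<j<z$ with $j$ fixed,
$$\kappa^2u_{j-1}v_j=\kappa^2\sum\eta_y\eta_z\,w(y,j-1)w(z,j)\le\sum\eta_y\eta_z\,w(y,j)w(z,j-1)\le u_jv_{j-1}.$$

(b) For positive $\eta$ the odds are non-increasing, so some $r$ selects the smaller of $u_i,v_i$ in every term of (3). The general case follows by continuity.

(c) Take $y<j<z$ whose ratio in (2) is less than $1$. Consider the segment of laws with mass $1-p$ at $y$ and $p$ at $z$. If $j$ were a Bayes label at a point of this segment, (3) would give
$$p\,w(z,j-1)\ge(1-p)\,w(y,j-1),\qquad (1-p)\,w(y,j)\ge p\,w(z,j).$$
These inequalities force $0<p<1$, and their product contradicts the choice of the triple.

So $j$ is nowhere a Bayes label on the segment, and the endpoints have unique Bayes labels $y$ and $z$. By compactness, both facts persist when the segment is mixed with a small multiple of the uniform law. Along the new segment, $\min_{r<j}L(r)-\min_{s>j}L(s)$ changes sign. Any zero gives the required $\eta$. □

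We will also need laws near a tie between adjacent labels. For $i\in[n]$ and $\xi\ge0$, let $\eta^{i,\xi}$ be the law on $\{i,i+1\}$ for which $u_i=(1+\xi)v_i$. It has $u_j=0$ for $j<i$ and $v_j=0$ for $j>i$. Also $v_{i-1}>0$ and $u_{i+1}>0$ whenever these indices exist. By (3), its Bayes labels are exactly $i$ and $i+1$ if $\xi=0$, and only $i$ if $\xi>0$.

### 3.2 Widely separated thresholds

The conditional surrogate risk is
$$C(\eta,\boldsymbol\alpha)=\sum_{i=1}^n c_i(\alpha_i),\qquad c_i(t)=v_i\phi(t)+u_i\phi(-t).$$
For monotone $\phi$ we extend it by continuity to $\boldsymbol\alpha\in[-\infty,\infty]^n$, with values in $[0,\infty]$, and write $c_i^*=\min_t c_i(t)$.

When all thresholds are far apart, a score can be close to at most one of them. The limiting margin vectors are
$$\boldsymbol\gamma(i,t)=(+\infty,\dots,+\infty,\,t,\,-\infty,\dots,-\infty),$$
with $t\in[-\infty,\infty]$ in position $i$. We call these vectors *separated* and set $S(\eta)=\min_{i,t}C(\eta,\boldsymbol\gamma(i,t))$. For bounded $\phi$, the vectors $\boldsymbol\gamma(i,-\infty)$ and $\boldsymbol\gamma(i,+\infty)$ cost $L(i)$ and $L(i+1)$. In that case $S\le L^*$.

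**Lemma 2.** *Let $\phi$ be a bounded monotone margin function.*

*(a) For positive $\eta$, we have $c_i^*<\min(u_i,v_i)$ if and only if $1/\rho<\omega_i<\rho$.*

*(b) For every $P$, we have $\mathcal R_\psi^*\le\mathbb E\,S(\eta(X))$.*

*(c) If $\rho\le\kappa$, then $S(\eta)=\sum_ic_i^*$ for every $\eta$.*

*Proof.* (a) By symmetry, assume $\omega_i\ge1$. The inequality $c_i(t)\ge u_i$ reads $\omega_i\phi(t)\ge1-\phi(-t)$. It holds for all $t$ exactly when $\omega_i\ge\rho$.

(b) Fix $\varepsilon>0$. By uniform continuity of $C$ on its compact domain, there is a finite list of pairs $(i,t)$, with $t$ real, that contains for every $\eta$ a pair of cost at most $S(\eta)+\varepsilon$. Let $(i(x),t(x))$ be the first such pair for $\eta(x)$. Set $\theta_j=Nj$ and $f(x)=Ni(x)+t(x)$. As $N\to\infty$, the margins tend to $\boldsymbol\gamma(i(x),t(x))$. Bounded convergence gives $\mathcal R^*_\psi\le\mathbb E\,S+\varepsilon$.

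(c) By continuity, assume $\eta$ is positive. Let $j$ be the first index with $\omega_j<\rho$, or $j=n$ if there is none. For $i<j$ we have $\omega_i\ge\rho$, so $+\infty$ minimizes $c_i$ by (a). For $i>j$, Lemma 1(a) gives $\omega_i\le\omega_j/\kappa^2<1/\rho$, so $-\infty$ minimizes $c_i$. Hence some $\boldsymbol\gamma(j,t)$ minimizes every term at once. □

### 3.3 Excess risk bounds

For bounded monotone $\phi$ and $s\in[0,1]$, define
$$B_s(t)=\tfrac{1+s}2\phi(t)+\tfrac{1-s}2\phi(-t),\qquad \tilde\Psi(s)=\min_{t\in[-\infty,0]}B_s(t)-\min_{t\in[-\infty,\infty]}B_s(t).$$
Let $\Psi$ be the largest convex minorant of $\tilde\Psi$, as in [7].

For $s>0$, no minimizer of $B_s$ lies in $[-\infty,0]$. Indeed, $B_s(t)-B_s(-t)=s(\phi(t)-\phi(-t))>0$ for $t<0$, and $B_s'(0)<0$. So the continuous function $\tilde\Psi$ vanishes exactly at $0$. For each $s_0>0$ it dominates a positive multiple of $(s-s_0)_+$. Thus $\Psi$ is non-decreasing and also vanishes exactly at $0$.

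**Theorem 1.** *Let $\phi$ be a bounded monotone margin function. The following bounds hold for every $P$ and every threshold-based decision function.*

*(a) If $\rho\le\kappa$, then $W\,\Psi(\mathcal E_\ell/W)\le\mathcal E_\psi$, where $W=\mathbb E[\ell(Y,1)+\ell(Y,k)]$.*

*(b) If $\rho=1\le\kappa$, then $\phi(0)\,\mathcal E_\ell\le\mathcal E_\psi$.*

*(c) If $\rho=1$, then for every V-shaped loss, $\mathcal R^*_\psi=\mathcal R^*_\ell$ and $(2\phi(0)-1)\,\mathcal E_\ell\le\mathcal E_\psi$.*

*The constant in (b) is optimal for every such loss. The constant in (c) is optimal for the zero-one loss.*

*Proof.* Fix $\eta$ and an ordered $\boldsymbol\alpha$, and let $r=\operatorname{pred}(\boldsymbol\alpha)$. Then $\alpha_i\ge0$ exactly when $i<r$.

(a) Put $e_i=(u_i-v_i)_+$ for $i<r$ and $e_i=(v_i-u_i)_+$ for $i\ge r$. Since $\kappa\ge\rho\ge1$, Lemmas 1(b), 2(b) and 2(c) give
$$\mathcal E_\ell=\mathbb E\sum_ie_i,\qquad \mathcal E_\psi\ge\mathbb E\sum_i\big(c_i(\alpha_i)-c_i^*\big).\tag{4}$$
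Discard the terms with $u_i+v_i=0$. For the others, the definition of $\Psi$ gives
$$c_i(\alpha_i)-c_i^*\ge(u_i+v_i)\,\Psi\!\left(\frac{e_i}{u_i+v_i}\right).$$
As $\mathbb E\sum_i(u_i+v_i)=W>0$, Jensen's inequality proves the bound.

(b) Here $c_i^*=\min(u_i,v_i)$. If $\alpha_i<0$ and $v_i>u_i$, then
$$c_i(\alpha_i)-u_i=(v_i-u_i)\phi(\alpha_i)+u_i\big(\phi(\alpha_i)+\phi(-\alpha_i)-1\big)\ge\phi(0)\,e_i.$$
The other case with $e_i>0$ is symmetric. Now apply (4).

(c) We compare the surrogate with a randomized classifier. Set $q_0=1$, $q_k=0$ and, for $i\in[n]$,
$$q_i=\phi(-\alpha_i)\quad(i<r),\qquad q_i=1-\phi(\alpha_i)\quad(i\ge r).$$
We have $q_{r-1}\ge\phi(0)\ge1-\phi(0)\ge q_r$, so the whole sequence is non-increasing. Since $\rho=1$, we have $\phi(-\alpha_i)\ge q_i$ and $\phi(\alpha_i)\ge1-q_i$ for all $i$. By (3),
$$C(\eta,\boldsymbol\alpha)\ge\sum_i\big(u_iq_i+v_i(1-q_i)\big)=\sum_{s=1}^k(q_{s-1}-q_s)L(s)\ge L^*+(2\phi(0)-1)(L(r)-L^*).$$
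Take expectations, and use $\mathcal R_\psi^*\le\mathbb E\,S\le\mathcal R_\ell^*$.

For optimality in (b), let $Y=1$ almost surely, $\alpha_1=0$ and $\alpha_i\to-\infty$ for $i>1$. Then $\mathcal E_\ell=w(1,1)$ and $\mathcal E_\psi\to\phi(0)w(1,1)$. For (c), let $Y$ be uniform on $\{1,k\}$ and independent of $X$, with $\alpha_1=0$ and $\alpha_2=\dots=\alpha_n\uparrow0$. Then $\mathcal E_\ell=1/2$ and $\mathcal E_\psi\to\phi(0)-1/2$. □

### 3.4 Inconsistency of convex margin functions

The next theorem covers every $\phi$ in Theorem 6 of [1], including non-monotone ones such as $(1-t)^2$. Call $P$ *rich* if $\eta(X)$ is positive almost surely and falls in each nonempty open subset of the simplex with positive probability.

**Theorem 2.** *Let $\ell$ be any V-shaped loss, $\phi$ any convex margin function, and $P$ any rich distribution. Then $\mathcal R_\psi$ has a threshold-based minimizer, and every such minimizer has $\mathcal E_\ell>0$.*

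*Proof. Existence.* Let $g=-\phi'(0)>0$. Convexity gives $\phi(t)+\phi(-t)\ge g|t|$. With $\mu(\eta)=\min_i\min(u_i,v_i)$, it follows that
$$C(\eta,a-\boldsymbol\theta)\ge g\,\mu(\eta)\sum_i|a-\theta_i|.$$
For positive $\eta$ the minimum over $a$ is therefore attained. The smallest minimizer is measurable in $\eta$, because it is at most $t$ exactly when the right derivative at $t$ is nonnegative.

The function $J(\boldsymbol\theta)=\mathbb E\min_aC(\eta(X),a-\boldsymbol\theta)$ is finite and convex on $\mathbb R^n$, hence continuous. It is invariant under common shifts and is at least $g\,\mathbb E[\mu]\,(\theta_n-\theta_1)$. So it attains its minimum over non-decreasing vectors. Thus a minimizer exists, and for every minimizer $(f,\boldsymbol\theta)$ the value $f(X)$ minimizes $a\mapsto C(\eta(X),a-\boldsymbol\theta)$ almost surely.

*A necessary condition.* Suppose a minimizer has $\mathcal E_\ell=0$. The left derivative of $a\mapsto\psi(y,a-\boldsymbol\theta)$ at $\theta_i$ is
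$$D_i(y)=\sum_{j<y}w(y,j)\,\phi'_-(\theta_i-\theta_j)-\sum_{j\ge y}w(y,j)\,\phi'_+(\theta_j-\theta_i).$$
Write $\Delta_i=\Delta\ell(\cdot,i)$. In an open neighborhood $U$ of $\eta^{i,0}$ in the simplex, all Bayes labels lie in $\{i,i+1\}$.

For almost every $x$ with $\eta=\eta(x)\in U$, the following holds. If $\langle\eta,\Delta_i\rangle>0$, then $f(x)<\theta_i$, so $\langle\eta,D_i\rangle\ge0$ by convexity. If $\langle\eta,\Delta_i\rangle<0$, then $f(x)\ge\theta_i$, so $\langle\eta,D_i\rangle\le0$.

Since $P$ is rich, $\langle\eta,\Delta_i\rangle\langle\eta,D_i\rangle\ge0$ on all of $U$. By homogeneity, this holds on the open cone generated by the positive vectors of $U$. That cone meets the hyperplane $\Delta_i^\perp$, because $\Delta_i(i)>0>\Delta_i(i+1)$. Hence $\langle\cdot,D_i\rangle$ vanishes on a nonempty open subset of the hyperplane, and there are real numbers $\lambda_i$ with
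$$D_i=\lambda_i\Delta_i\qquad(i\in[n]).\tag{5}$$

*Contradiction.* Applied to the labels $1$ and $n=k-1$, equation (5) gives
$$\sum_i\Delta_i(n)D_i(1)-\sum_i\Delta_i(1)D_i(n)=0.$$
Put $p_i=w(1,i)$, $q_i=w(n,i)$ and $d_i=\theta_n-\theta_i\ge0$. Expanding the identity yields
$$\sum_{i}\sum_{j<n}p_iq_j\,(\phi'_+-\phi'_-)(\theta_i-\theta_j)+q_n\sum_ip_i\big(\phi'_+(d_i)-\phi'_+(-d_i)\big)=0.$$
Every term is nonnegative and $p_1q_n>0$. Thus $\phi'_+$ is constant on $[-d_1,d_1]$, where it equals $-g$. In particular $\phi'_-(d_j)\le-g$ for all $j$. Since $n\ge2$, $q_{n-1}>0$ and $p_1>0$,
$$\lambda_nq_n=D_n(n)=\sum_{j<n}q_j\phi'_-(d_j)+gq_n<gq_n,\qquad \lambda_np_n=D_n(1)=g\sum_jp_j>gp_n.$$
The first relation gives $\lambda_n<g$, which contradicts the second. □

For the absolute error, the resulting risk can be close to twice the Bayes risk.

**Proposition 1.** *Let $\ell$ be the absolute error, $\phi$ a convex monotone margin function, and $A<2-\frac1{k-1}$. There is a distribution with two input points and $\mathcal R_\ell^*>0$ for which every threshold-based decision function with small enough $\mathcal E_\psi$ has risk at least $A\,\mathcal R_\ell^*$.*

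The proof is in the appendix.

### 3.5 The characterization

For strict margin functions, inconsistency comes from two effects. One noisy input can hold two thresholds at a bounded distance. A threshold at bounded distance then biases the decision made at its neighbor. The following lemmas, proved in the appendix, make this precise. A *gap* of $\boldsymbol\theta$ is a difference $\theta_i-\theta_{i-1}$ with $2\le i\le n$.

**Lemma 3.** *Let $\phi$ be a monotone margin function with $\rho>\max(1,\kappa)$. There are a positive $\eta^0$ and finite numbers $T,G$ such that $C(\eta^0,a-\boldsymbol\theta)<T$ holds for some score $a$ and non-decreasing $\boldsymbol\theta$, and holds only if $\boldsymbol\theta$ has a gap at most $G$.*

**Lemma 4.** *Let $\phi$ be strict and $G<\infty$. There is $\xi>0$ such that every non-decreasing $\boldsymbol\theta$ with a gap at most $G$ satisfies, for some $i\in[n]$,*
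$$\inf_{a<\theta_i}C(\eta^{i,\xi},a-\boldsymbol\theta)\ge\inf_{a\in\mathbb R}C(\eta^{i,\xi},a-\boldsymbol\theta)+\xi.$$

**Theorem 3.**

*(a) Let $\phi$ be strict, with $\rho>\max(1,\kappa)$. There are a distribution with $k$ input points and a number $\delta>0$ such that $\mathcal E_\psi<\delta$ implies $\mathcal E_\ell\ge\delta$.*

*(b) Let $\phi$ be a monotone margin function with $\rho=1$ and $\phi(0)=1/2$. If $\kappa<1$, then $\psi$ is not consistent.*

*Proof.* (a) Take $\eta^0,T,G$ from Lemma 3 and then $\xi$ from Lemma 4. Give mass $1-\varepsilon$ to a point $x_0$ with conditional law $\eta^0$. For each $i\in[n]$, give mass $\varepsilon/n$ to a point $x_i$ with law $\eta^{i,\xi}$. The constant score and thresholds from Lemma 3 show that $\mathcal R^*_\psi<(1-\varepsilon)T$ for small $\varepsilon>0$. Fix such an $\varepsilon$, and suppose
$$\mathcal E_\psi<\min\big\{(1-\varepsilon)T-\mathcal R_\psi^*,\ \varepsilon\xi/n\big\}.$$
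The conditional surrogate risk at $x_0$ is then below $T$, so $\boldsymbol\theta$ has a gap at most $G$. Let $i$ be given by Lemma 4. If $f(x_i)<\theta_i$, changing $f$ at $x_i$ alone shows that $\mathcal E_\psi\ge\varepsilon\xi/n$, a contradiction. So the prediction at $x_i$ exceeds the unique Bayes label $i$. By (3), $\mathcal E_\ell\ge(\varepsilon\xi/n)\min_jv_j(\eta^{j,\xi})>0$.

(b) Let $\eta(x)$ be constantly the vector from Lemma 1(c), with its labels $r<j<s$. For $m\ge1$, use constant margins with $\alpha_i=m$ for $i<r$, $\alpha_i=0$ for $r\le i<j$, $\alpha_i=-1/m$ for $j\le i<s$, and $\alpha_i=-m$ for $i\ge s$. By (3), the surrogate risk tends to $(L(r)+L(s))/2=L^*$, which is $\mathcal R_\psi^*$ by Theorem 1(c). The prediction is always the non-Bayes label $j$. □

**Theorem 4 (Main result).** *Let $k\ge3$, let $\ell$ be V-shaped, and let $\phi$ be a margin function that is convex or strict. Then $\psi$ is consistent over threshold-based decision functions if and only if (1) holds. Moreover, (1) is sufficient for every monotone margin function.*

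*Proof.* Sufficiency follows from Theorem 1(a) and (c). A convex margin function is unbounded, so it violates (1), and it is inconsistent by Theorem 2. If a strict $\phi$ violates (1), then either $\rho>\max(1,\kappa)$, or else $\rho=1>\kappa$ and $\phi(0)=1/2$. Theorem 3 covers both cases. □

## 4 Examples

Table 1 lists values of $\kappa$. Only the squared error needs a computation. Its ratio in (2) is $\frac{2a+1}{2a-1}\cdot\frac{2b+1}{2b-1}$, with $a=j-y$ and $b=z-j$. Each factor is decreasing and log-convex, so the minimum has $a+b=k-1$ and $|a-b|\le1$.

*Table 1: The index of common losses.*

| Loss | $\kappa$ |
|---|---|
| Zero-one | $0$ |
| Absolute error | $1$ |
| Squared error | $k/(k-2)$ for odd $k$; $\sqrt{(k+1)/(k-3)}$ for even $k$ |
| $\lambda^{\lvert y-r\rvert}-1$, with $\lambda>1$ | $\lambda$ |

*Table 2: Exact conditions for consistency.*

| Margin function | $\rho$ | If $\kappa<1$ | If $\kappa\ge1$ |
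|---|---|---|---|
| Any convex $\phi$ | $\infty$ | never | never |
| $(1+e^t)^{-2}$ | $\infty$ | never | never |
| $(1+e^{t-b})^{-1}$ | $\max(1,e^{-2b})$ | $b>0$ | $b\ge-\frac12\log\kappa$ |
| $\min(e^{-t},c)$, with $c>1$ | $\max(1,c^2/4)$ | $c<2$ | $c\le2\sqrt\kappa$ |

In the last three rows of Table 2, $\rho$ is the supremum of $(\phi(-\infty)-\phi(-t))/\phi(t)$. In the second row this ratio grows like $2e^t$, so boundedness alone does not give consistency. In the third it equals $(1+e^{t-b})/(1+e^{t+b})$. In the fourth it equals $(c-e^t)e^t$ for $|t|\le\log c$ and is at most $1$ elsewhere.

**Corollary 1 (Truncation).** *Let $\phi$ be a convex monotone margin function with infimum $0$. Build $\psi$ from $\min(\phi,c)$, where $\phi(0)<c\le2\phi(0)$. For every V-shaped loss and every $P$,*
$$(2\phi(0)-c)\,\mathcal E_\ell\le\mathcal E_\psi.$$
*If $\kappa\ge1$, then also $\phi(0)\,\mathcal E_\ell\le\mathcal E_\psi$.*

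*Proof.* Convexity gives $\phi(t)+\phi(-t)\ge2\phi(0)\ge c$. Hence $\min(\phi(t),c)+\min(\phi(-t),c)\ge c$, that is, $\rho=1$. Apply Theorem 1 to $\min(\phi,c)/c$. □

The level $2\phi(0)$ cannot be raised in general. By Theorem 4, the logistic function truncated at $c>\log2$ is consistent for the absolute error exactly when $c\le\log4$. For the zero-one loss the condition is $c<\log4$.

The case $\rho=1$ also extends to linear, polynomial or smooth scores, a direction proposed in [2].

**Corollary 2 (Restricted scores).** *Let $\phi$ be monotone with $\rho=1$. Let $\mathcal F$ be a class of scores closed under positive scaling, and suppose some $(f,\boldsymbol\theta)$ with $f\in\mathcal F$ attains the Bayes risk. Then Theorem 1 remains true when $\mathcal R^*_\psi$ is the infimum over scores in $\mathcal F$ and all thresholds.*

*Proof.* Normalize $\phi$. The margins $N(f-\theta_i)+\sqrt N$ tend to $+\infty$ where $f\ge\theta_i$ and to $-\infty$ elsewhere. By bounded convergence, their surrogate risk tends to $\mathcal R_\ell^*$. By Theorem 1(c), the restricted and unrestricted infima agree. □

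Necessity in Theorem 4 does not extend to all monotone functions. Consider
$$\phi(t)=\min\{(1-t)_+,2\}+(-t-2k)_+,$$
which has $\rho=\infty$. For the absolute error, the thresholds $\theta_i=2i+1$ and the score $2h^*$, with $h^*$ a Bayes classifier, have surrogate risk $2\mathcal R^*_\ell$. This is the optimal risk of the ramp $\min\{(1-t)_+,2\}$, which $\phi$ dominates. So $\phi$ is consistent by Corollary 1.

## 5 Conclusion

For convex or strict margin functions, condition (1) decides whether margin-based ordinal regression with shared thresholds is consistent for all distributions. For convex functions the answer is always negative. Some restriction on the distribution, or some enlargement of the model, is therefore unavoidable in the results of [1]. Truncation removes the need for both.

The consistent surrogates in this characterization are non-convex, and we have not addressed the cost of minimizing them. A full characterization for non-convex margin functions that are flat at large margins remains open.

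## References

[1] F. Pedregosa, F. Bach and A. Gramfort. On the consistency of ordinal regression methods. Early version of arXiv:1408.2327.

[2] F. Pedregosa, F. Bach and A. Gramfort. On the consistency of ordinal regression methods. *Journal of Machine Learning Research*, 18(55):1–35, 2017.

[3] R. Yamasaki and T. Tanaka. Remarks on loss function of threshold method for ordinal regression problem. arXiv:2405.13288, 2024.

[4] H. G. Ramaswamy and S. Agarwal. Classification calibration dimension for general multiclass losses. *NIPS*, 2012.

[5] D. Khurana, A. Thilagar, D. Kimpara and R. Frongillo. Consistency conditions for differentiable surrogate losses. arXiv:2505.13760, 2025.

[6] L. Li and H.-T. Lin. Ordinal regression by extended binary classification. *NIPS*, 2007.

[7] P. L. Bartlett, M. I. Jordan and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101:138–156, 2006.

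[8] Y. Wu and Y. Liu. Robust truncated hinge loss support vector machines. *Journal of the American Statistical Association*, 102:974–983, 2007.

[9] H. Bao, C. Scott and M. Sugiyama. Calibrated surrogate losses for adversarially robust classification. arXiv:2005.13748, 2020.

[10] L. Meunier et al. Towards consistency in adversarial classification. arXiv:2205.10022, 2022.

## Appendix

### Proof of Lemma 3

We first find a positive $\eta^0$ and an ordered $\boldsymbol\alpha\in[-\infty,\infty]^n$ such that
$$C(\eta^0,\boldsymbol\alpha)<S(\eta^0).\tag{6}$$

*Case 1: $\phi$ is unbounded.* Since $n\ge2$, every separated vector has an infinite coordinate. So $S(\eta^0)=\infty$ for any positive $\eta^0$, and $\boldsymbol\alpha=0$ satisfies (6).

*Case 2: $\phi$ is bounded and $1\le\kappa<\rho$.* Take a triple $y<j<z$ attaining (2). Its four weights are positive. Every law with support $\{y,z\}$ has $\omega_{j-1}=\kappa^2\omega_j$, and one of them has $\omega_{j-1}=\kappa$ and $\omega_j=1/\kappa$. Perturb it to a positive $\eta^0$ for which both odds lie in $(1/\rho,\rho)$.

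By Lemma 2(a), neither $c_{j-1}$ nor $c_j$ is minimized at $\pm\infty$. A separated vector is infinite in at least one of these two coordinates, so $S(\eta^0)>\sum_ic_i^*$.

Let $t(\omega)$ be the largest minimizer of $\omega\phi(t)+\phi(-t)$ on $[-\infty,\infty]$. Increasing $\omega$ adds a non-increasing function of $t$ to this objective, so $t(\omega)$ is non-decreasing. By Lemma 1(a), the vector $\alpha_i=t(\omega_i)$ is ordered. Its cost is $\sum_ic_i^*$, which proves (6).

*Case 3: $\phi$ is bounded and $\kappa<1<\rho$.* Take $\eta^0$ from Lemma 1(c), with Bayes labels $r$ and $s\ge r+2$. Write $\beta(t)=1-\phi(t)-\phi(-t)$. Since $\rho>1$, there is $t_0$ with $\beta(t_0)>0$.

By (3), $\sum_{r\le j<s}u_j=\sum_{r\le j<s}v_j=:M>0$. Consider the vector equal to $+\infty$ for $j<r$, to $t_0$ for $r\le j<s$, and to $-\infty$ for $j\ge s$. It costs $L^*-M\beta(t_0)<L^*$. If $S(\eta^0)=L^*$, this proves (6).

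Otherwise $S(\eta^0)=C(\eta^0,\boldsymbol\gamma(i,t))<L^*\le\min(L(i),L(i+1))$ for some $i$ and $t$. Then $c_i(t)<\min(u_i,v_i)$, which implies $\beta(t)>0$. There are two possibilities.

- If $r<i$, lower the coordinates $r,\dots,i-1$ from $+\infty$ to $t$. Let $U,V$ be the sums of $u_j,v_j$ over these indices. Then $U-V=L(i)-L(r)\ge0$, and the cost changes by $V\phi(t)+U\phi(-t)-U\le-U\beta(t)<0$.
- If $r\ge i$, then $s\ge i+2$. Raise the coordinates $i+1,\dots,s-1$ from $-\infty$ to $t$. The corresponding sums satisfy $V-U=L(i+1)-L(s)\ge0$, and the cost changes by $V\phi(t)+U\phi(-t)-V\le-V\beta(t)<0$.

In both cases the new vector is ordered, which proves (6).

By continuity, (6) also holds for some finite ordered $\boldsymbol\alpha$. Choose a finite $T$ strictly between its two sides. If no suitable $G$ existed, there would be margin vectors of cost below $T$ whose gaps all tend to infinity. Any limit point in $[-\infty,\infty]^n$ would be ordered with at most one finite coordinate, hence separated. Its cost would be at most $T<S(\eta^0)$, a contradiction. □

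### Proof of Lemma 4

Suppose the statement fails. For each $m\ge1$ there is then a non-decreasing $\boldsymbol\theta^m$ with a gap at most $G$ such that the inequality fails for $\xi=1/m$ and every $i$.

Pass to a subsequence along which every gap converges in $[0,\infty]$. At least one limit is finite. Let $i\ge2$ be the largest index for which $\theta^m_i-\theta^m_{i-1}$ has a finite limit. Then $\theta_j^m-\theta_i^m\to\infty$ for $j>i$. For $j<i$ put $d_j=\lim(\theta^m_i-\theta^m_j)$, and let $I=\{j<i:d_j<\infty\}$. This set contains $i-1$.

Define $F_m(t)=C(\eta^{i,1/m},\theta^m_i+t-\boldsymbol\theta^m)$. With coefficients computed at $\eta^{i,1/m}$,
$$F_m(t)=v_i\phi(t)+u_i\phi(-t)+\sum_{j<i}v_j\,\phi(t+\theta_i^m-\theta_j^m)+\sum_{j>i}u_j\,\phi(\theta_j^m-\theta_i^m-t).$$
Since $\phi(+\infty)=0$, for each real $t$ this converges to
$$F(t)=v_i\big(\phi(t)+\phi(-t)\big)+\sum_{j\in I}v_j\,\phi(t+d_j).$$
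Here the coefficients are computed at $\eta^{i,0}$, and $v_i,v_{i-1}>0$. Extend $F$ continuously to $[-\infty,\infty]$, with values in $[0,\infty]$.

By assumption there are $t_m<0$ with $F_m(t_m)\le\inf F_m+1/m$. Along a further subsequence, $t_m\to t^*\in[-\infty,0]$. Dropping the nonnegative terms with $j\notin I\cup\{i\}$ gives
$$F(t^*)\le\liminf_m F_m(t_m)\le F(t)\qquad\text{for all real }t.$$
Thus $F(t^*)$ is finite and $t^*$ minimizes $F$ on $[-\infty,\infty]$.

If $t^*=0$, this contradicts $F'(0)=\sum_{j\in I}v_j\phi'(d_j)<0$.

If $t^*<0$, replace it by $-t^*$. The first term of $F$ is unchanged. For $j\in I$ we have $-t^*+d_j>\max(0,t^*+d_j)$, so strictness gives $\phi(-t^*+d_j)<\phi(t^*+d_j)$. As $v_{i-1}>0$, we obtain $F(-t^*)<F(t^*)$, again a contradiction. □

### Proof of Proposition 1

Fix $p\in(1/k,1/2)$. Since $pn>1-p$ and $\phi'(0)<0$, there is a small $\tau>0$ with $\phi(\tau)>0$ and
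$$2c:=pn\big(\phi(0)-\phi(\tau)\big)-(1-p)\big(\phi(-\tau)-\phi(0)\big)>0.$$
Choose $0<\delta<\min(\phi(\tau),c/n)$.

Give mass $1-\varepsilon$ to a point $x_0$ at which $Y=k-1$. Give mass $\varepsilon$ to a point $x_1$ at which $Y=1$ with probability $p$ and $Y=k$ otherwise. The surrogate loss at $x_0$ has infimum zero, so we may fix $0<\varepsilon<1/2$ with $\mathcal R_\psi^*<\delta/2$.

Suppose $\mathcal R_\psi(f,\boldsymbol\theta)<\delta/2$, and put $a=f(x_0)-\theta_{n-1}$ and $b=\theta_n-f(x_0)$. Then $\phi(a),\phi(b)\le\delta$, so $b>\tau$. For $j<n$, the distance $d_j=\theta_n-\theta_j$ satisfies $d_j-\tau\ge a+b-\tau>a$. Hence $\phi(d_j-\tau)\le\delta$.

With $d_n=0$, the conditional surrogate risk at $x_1$ of the score $\theta_n+t$ is the convex function
$$F(t)=\sum_{j=1}^n\big(p\,\phi(-t-d_j)+(1-p)\,\phi(t+d_j)\big).$$
Convexity gives $\phi(-d_j)-\phi(\tau-d_j)\ge\phi(0)-\phi(\tau)$. Therefore $F(0)-F(-\tau)\ge2c-n\delta>c$, and so $F(t)>F(-\tau)+c$ for all $t\ge0$.

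If also $\mathcal E_\psi<\varepsilon c$, then $f(x_1)<\theta_n$, and the prediction at $x_1$ is at most $k-1$. The ratio of the risk to the Bayes risk $\varepsilon p(k-1)$ is then at least
$$\frac{p(k-2)+1-p}{p(k-1)}.$$
This tends to $2-\frac1{k-1}$ as $p\downarrow1/k$. □
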